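# Typical Models and the Cost of Model Search in Lattices of Graphical Gaussian Models with Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gehrmann (2011) showed that four classes of coloured graphical Gaussian models form lattices and proposed them as reduced search spaces. We determine how large each class is, what a typical member looks like, and how many tests a search confined to the class requires. With $n$ variables, about $n^4/8$ tests are necessary and sufficient for edge regular models, as they are for all coloured models. Vertex regular and permutation-generated models require $n^{(1+o(1))n}$ tests. Regular models require a nearly exhaustive search. For odd $n$, almost all of them have exactly $(n-1)/2$ parameters, and the optimal strategy tests a proportion $(2+o(1))/n$ of the class. The proof rests on switching inequalities which show that almost every partition of the complete graph into regular spanning subgraphs consists of 2-factors and $o(n)$ perfect matchings.

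*Keywords:* Asymptotic enumeration; Coloured graphs; Equitable partitions; Graph factorisation; Model selection

## 1 Introduction

Højsgaard and Lauritzen (2008) introduced graphical Gaussian models in which some parameters are constrained to be equal, the constraints being recorded by colouring the vertices and edges of the graph. There are far too many such models to fit them all. Gehrmann (2011) therefore considered four subclasses, given by *edge regular*, *vertex regular*, *regular* and *permutation-generated* colourings. Each is a lattice under model inclusion, so each can be searched by the procedure of Edwards and Havránek (1987), in which accepting a model disposes of its supermodels and rejecting it disposes of its submodels.

This article asks how much is gained in this way. How large is each class, and what proportion of it must still be tested when the order is used as well as possible? Gehrmann counted the four classes for four variables, obtained the duals needed by the procedure for edge regular colourings, and reported searches with four and five variables. Roverato and Nguyen (2024) developed a stepwise search for a lattice of paired data models. To our knowledge neither the growth of the four classes nor the number of tests they require has been determined.

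The main results are summarised in Table 1, where $n$ is the number of variables and $N=\binom n2$. None of the four classes is asymptotically cheaper to search than the set of all colourings, and three are far more expensive. The edge regular and vertex regular classes turn out to be asymptotically equal in size, although the counts for four variables had suggested otherwise.

| Class | Number of models | Almost every model has | Tests required |
|---|---|---|---|
| All colourings | $\mathrm{Bell}(n)\,\mathrm{Bell}(N+1)$ | | $\sim n^4/8$ |
| Edge regular | $\sim \mathrm{Bell}(N+1)$ | one vertex colour | $\sim n^4/8$ |
| Vertex regular | $\sim \mathrm{Bell}(N+1)$ | $n$ vertex colours | $n^{(1+o(1))n}$ |
| Regular | $(n/e^2)^Ne^{O(n\log^2n)}$ | one vertex colour, $\sim n/2$ edge colours | $(n/e^2)^Ne^{O(n\log^2n)}$ |
| Permutation-generated | $\sim 2^N$ | no equality constraints | $n^{(1+o(1))n}$ |

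*Table 1: Sizes and search costs. The count in the first row is due to Gehrmann (2011).*

Most of the work concerns regular colourings, which lead to partitions of the complete graph into regular spanning subgraphs of unspecified degrees. Hasheminezhad and McKay (2023) count such partitions in several cases with $o(n)$ parts. For partitions into perfect matchings, Hamilton cycles and 2-factors, see Ferber et al. (2020), Glebov et al. (2017) and Lee (2026). All three counts have the form $(n/e^2)^Ne^{o(n^2)}$, which is too coarse to say which degrees are typical. We instead compare the counts with one another directly.

## 2 Preliminaries and Notation

### 2.1 Notation

Throughout, $V=\{1,\dots,n\}$ and $K_n$ is the complete graph on $V$. Logarithms are natural. Estimates are asserted for all sufficiently large $n$, and *almost all* refers to a proportion tending to one.

### 2.2 Model Classes

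A *colouring* $\mathcal G=(\mathcal V,\mathcal E)$ consists of a partition $\mathcal V$ of $V$ and a partition $\mathcal E$ of the edge set of a graph on $V$. It represents the model whose concentration matrices vanish on non-edges and are constant on each class, so there is one parameter per class. Model inclusion is the order in which $\mathcal G\preceq\mathcal H$ if every class of $\mathcal G$ is a union of classes of $\mathcal H$. Models constraining partial correlations carry the same order, so our results apply to them too.

A partition into singletons is *atomic*. The *saturated* model is $K_n$ with both partitions atomic. A *lower cover* of a model is a maximal proper submodel in the class under consideration, and a *coatom* is a lower cover of the saturated model.

A *block* of $\mathcal V$ is the set of all pairs inside one vertex class, or of all pairs between two given vertex classes. We call $\mathcal V$ *equitable* for a graph if vertices of the same class have equally many neighbours in each class. The four lattices of Gehrmann (2011) are as follows.

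- $B_V$, the *edge regular* colourings: every edge class lies in a block.
- $P_V$, the *vertex regular* colourings: $\mathcal V$ is equitable for every edge class.
- $R_V=B_V\cap P_V$, the *regular* colourings.
- $\Pi_V$, the *permutation-generated* colourings: the classes are the orbits of a group of automorphisms of the graph.

The lattice of all colourings is denoted by $\mathcal C_V$.

In a regular colouring, each edge class of a block has constant degree on each vertex class involved, and so does the set of non-edges of the block. Hence a block involving a vertex class of size $m$ contains at most $m$ edge classes. We also use that at most $n^{2k}$ partitions of $V$ have exactly $k$ vertices outside a largest class, and that at most $n^{2k}$ have exactly $k$ vertices in non-singleton classes.

### 2.3 Counting Results

An orientation is *Eulerian* if in-degree equals out-degree at every vertex. A *cycle factor* of a digraph is a spanning union of disjoint directed cycles. Let $\omega(m)=\mathrm{Bell}(m+1)$ be the number of ways to partition a subset of an $m$-set, and put $\tau(m)=\omega(m)/\omega(m-1)$. We use the following known facts.

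**Lemma 2.1.**

1. (Schrijver, 1983) *For $n=2r+1$, the graph $K_n$ has at least $\big(2^{-r}\binom{2r}{r}\big)^n\ge 2^Nn^{-n}$ Eulerian orientations.*
2. (Egorychev, 1981; Falikman, 1981; Brègman, 1973) *A digraph on $n$ vertices with all in- and out-degrees $d$ has between $(d/e)^n$ and $(d!)^{n/d}\le(d/e)^n(ed)^{n/d}$ cycle factors.*
3. (Christoph et al., 2025, Theorem 1.1) *The average number of cycles in these cycle factors is $O(n\log(2d)/d)$.*
4. *The sequence $\tau$ is non-decreasing, and $\tau(m)\sim m/\log m$.*

In the last item, monotonicity follows from Dobiński's formula and the Cauchy–Schwarz inequality. For the asymptotic relation see Harper (1967).

## 3 Factorisations of the Complete Graph

A *factorisation* is an unordered partition of the edges of $K_n$ into regular spanning subgraphs, called *factors*. It is *standard* if all factors have degree 2, apart from one perfect matching when $n$ is even. Let $F_n$ be the number of factorisations and $f_n$ the number of standard ones.

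### 3.1 A Switching Inequality

A *labelling* of a graph is a map from its edges to a finite set $C$ of colours. Its *profile* $\mathbf d$ records, for each vertex $\alpha$, the vector $\mathbf d_\alpha\in\mathbb Z^C$ of its degrees in the various colours. Write $\nu(\mathbf d)$ for the number of labellings with profile $\mathbf d$, and $\mathbf e_c$ for the unit vectors of $\mathbb Z^C$. If the graph is $K_n$ and every $\mathbf d_\alpha$ equals $(h_1,\dots,h_k)$, we write $\nu(h_1,\dots,h_k)$.

Suppose $\alpha$ and $\beta$ have the same neighbours outside $\{\alpha,\beta\}$. Call two labellings *equivalent* if one arises from the other by exchanging the colours of $\alpha\gamma$ and $\beta\gamma$ for some set of vertices $\gamma$. Equivalent labellings have the same $\mathbf d_\alpha+\mathbf d_\beta$, and the same $\mathbf d_\gamma$ for $\gamma\ne\alpha,\beta$.

To an equivalence class attach a multigraph $D$ on $C$. It has one edge for each $\gamma$ at which the two colours differ, joining those colours. Directing this edge from the colour of $\alpha\gamma$ to that of $\beta\gamma$ identifies the members of the class with the orientations of $D$. The vector $\mathbf d_\alpha-\mathbf d_\beta$ is then the *excess* of the orientation, that is, out-degree minus in-degree.

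Exchanges of this kind are standard for graph decompositions (Bryant et al., 2005). We combine them with the counting of orientations through pairings of edges (Schrijver, 1983; Cai et al., 2019).

**Lemma 3.1.** *Let $\alpha,\beta$ be as above, let $a,b,c$ be colours with $b\ne a$ and $b\neq c$, and let $t\ge0$. Suppose that*
$$\mathbf d_\alpha-\mathbf d_\beta=t(\mathbf e_b-\mathbf e_a)+(\mathbf e_b-\mathbf e_c).$$
*Obtain $\mathbf d'$ from $\mathbf d$ by subtracting $\mathbf e_b-\mathbf e_c$ at $\alpha$ and adding it at $\beta$. Then $\nu(\mathbf d)\le\nu(\mathbf d')$.*

*Proof:* Consider a class containing a labelling of profile $\mathbf d$. Its members of profiles $\mathbf d$ and $\mathbf d'$ are the orientations of $D$ with excess $\mathbf x_+$ and $\mathbf x_-$ respectively, where $\mathbf x_\pm=t(\mathbf e_b-\mathbf e_a)\pm(\mathbf e_b-\mathbf e_c)$.

A *pairing* divides the edges at each vertex of $D$ other than $a,b$ into pairs, leaving one edge over at $c$ if $c\ne a$. An orientation is *compatible* with it if each pair consists of an incoming and an outgoing edge. All orientations of excess $\mathbf x_+$ or $\mathbf x_-$ are compatible with the same positive number of pairings, since there are $j!$ choices at a vertex of degree $2j$ or $2j-1$. It therefore suffices to compare the orientations compatible with one fixed pairing.

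Following the pairs decomposes $D$ into trails, and a compatible orientation is a choice of direction for each trail. Let $\ell$ trails join $a$ to $b$. If $c\ne a$, one further trail joins $c$ to $a$ or $b$, and its direction is forced by the excess at $c$. All other trails are closed and do not affect the excess.

If the further trail exists and ends at $b$, then both $\mathbf x_+$ and $\mathbf x_-$ require the net number of the $\ell$ trails directed from $b$ to $a$ to be $t$, so the counts agree. Otherwise the required net numbers are $t+1$ and $t-1$ respectively. As $|t-1|\le t+1$, the claim follows from the symmetry and unimodality of binomial coefficients. ∎

**Lemma 3.2.** *Let $\mathbf d$ be a profile on $K_n$ with $\nu(\mathbf d)>0$ in which every colour other than $a,b$ has constant degree. Let $\alpha$ have the largest $b$-degree among the vertices other than $\gamma$. Then $\alpha\gamma$ has colour $b$ in a proportion at least $\mathbf d_\gamma(b)/(n-1)$ of the labellings with profile $\mathbf d$.*

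*Proof:* Let $\beta\ne\alpha,\gamma$, so that $\mathbf d_\alpha-\mathbf d_\beta=t(\mathbf e_b-\mathbf e_a)$ with $t\ge0$. For $c\ne b$, apply Lemma 3.1 to $K_n-\{\alpha\gamma,\beta\gamma\}$. It shows that the edges $(\alpha\gamma,\beta\gamma)$ receive the colours $(c,b)$ no more often than $(b,c)$. Hence $\beta\gamma$ has colour $b$ no more often than $\alpha\gamma$ does. The proportions for the $n-1$ edges at $\gamma$ sum to $\mathbf d_\gamma(b)$. ∎

### 3.2 Degrees of the Factors

The next two propositions show that splitting a factor of degree at least three gains an exponential factor, while splitting a factor of degree two gains less than $n$. In both, $\mathbf r$ is an arbitrary list of further degrees.

**Proposition 3.3.** *Let $h\ge3$, and let $g=1$ for even $n$ and $g=2$ for odd $n$. Then*
$$\nu(h-g,g,\mathbf r)\ge e^{n/25}\,\nu(h,\mathbf r).$$

*Proof:* Assume $\nu(h,\mathbf r)>0$. Let $J$ be a list of the edges of a perfect matching if $n$ is even, and the list $12,23,\dots,n1$ if $n$ is odd. Let $\nu_i$ count the labellings in which each vertex has $a$-degree equal to its degree in the first $i$ edges of $J$, the $a$- and $b$-degrees sum to $h$, and the other colours have degrees $\mathbf r$. Only degrees are prescribed here, not edges. The sequence starts at $\nu(h,\mathbf r)$ and ends at $\nu(h-g,g,\mathbf r)$.

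Recolouring edge number $i+1$ of $J$ gives $\nu_iP_i=\nu_{i+1}Q_i$. Here $P_i$ is the proportion of the labellings counted by $\nu_i$ in which this edge has colour $b$, and $Q_i$ is the proportion of those counted by $\nu_{i+1}$ in which it has colour $a$.

For even $n$, Lemma 3.2 gives $P_i\ge3/n$, and symmetry gives $Q_i=1/(2i+1)$. Thus
$$\prod_i P_i/Q_i\ge(3/n)^{n/2}\sqrt{(n-1)!}\ge(3/e)^{n/2}/\sqrt n.$$

For odd $n$, the degree $h$ is even and so $h\ge4$. Write the edge as $\gamma\alpha$ with $\gamma=i+1$. Before the step, $\alpha$ has the largest $b$-degree among the vertices other than $\gamma$. This includes the last step, where $\alpha=1$. So $P_i\ge(h-1)/(n-1)\ge3/n$. After a step with $1\le i\le n-2$, the vertex $\alpha$ has $a$-degree one and $\gamma$ is one of $i$ interchangeable vertices of $a$-degree two, so $Q_i\le1/i$. Thus
$$\prod_i P_i/Q_i\ge(3/n)^n(n-2)!\ge(3/e)^n/n^2.$$
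The claim follows as $\frac12\log(3/e)>1/25$. ∎

The next proof compares cycle types, as Cavenagh et al. (2008) do for Latin squares. Inequality (1) is an instance of the triangle inequality for Eulerian orientations found in Cai et al. (2019).

**Proposition 3.4.** *For even $n$ we have $\nu(1,1,\mathbf r)\le n^{0.95}\,\nu(2,\mathbf r)$.*

*Proof:* We may assume $\nu(2,\mathbf r)>0$, as otherwise both sides vanish. For a 2-factor $H$ with $\kappa(H)$ cycles, let $w(H)$ count the labellings of profile $(2,\mathbf r)$ whose first colour $b$ forms $H$. This depends only on the cycle lengths of $H$.

Let $\alpha,\beta$ lie on different cycles of $H$, with neighbours $\gamma_1,\gamma_2$ and $\gamma_3,\gamma_4$ respectively. For $j=2,3,4$, obtain $H_j$ by instead joining $\alpha$ to $\gamma_1,\gamma_j$ and $\beta$ to the other two. Then $H_2=H$, while in $H_3$ and $H_4$ the two cycles are merged into one.

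Consider an equivalence class contributing to $w(H)$. Its members of profile $(2,\mathbf r)$ are the Eulerian orientations of $D$, and the edges of $D$ at $b$ are $\gamma_1,\dots,\gamma_4$. Fix a pairing at all vertices of $D$ except $b$. It yields two trails from $b$ to $b$ and some number $q$ of further closed trails. The number of compatible orientations giving $H_j$ is zero if $\gamma_1,\gamma_j$ are the two ends of one trail, and $2^q$ otherwise. The former happens for exactly one $j$. Summing over pairings and classes gives
$$w(H)\le w(H_3)+w(H_4)=2w(H_3).\tag{1}$$

By induction $w(H)\le2^{\kappa(H)-1}w_0$, where $w_0$ is the value on each of the $(n-1)!/2$ Hamilton cycles. In a uniformly random labelling of profile $(2,\mathbf r)$, colour $b$ therefore forms $H$ with probability at most $2^{\kappa(H)}/(n-1)!$.

Let $X$ be the number of perfect matchings of this random 2-factor, so that $\nu(1,1,\mathbf r)=\mathbb E(X)\,\nu(2,\mathbf r)$. We have $X=2^\kappa$ if all cycles are even, and $X=0$ otherwise. Orienting the cycles of $H$ gives $2^{\kappa(H)}$ permutations. With $\theta=\log_23$, and $\sigma$ ranging over permutations with only even cycles, the exponential formula gives
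$$\mathbb E(X^\theta)\le\frac1{(n-1)!}\sum_\sigma3^{\kappa(\sigma)}=n\,[x^n](1-x^2)^{-3/2}=O(n^{3/2}).$$
By Jensen's inequality $\mathbb E(X)=O(n^{3/(2\theta)})$, and $3/(2\theta)<0.95$. ∎

These combine as follows.

**Theorem 3.5.** *A proportion at most $n^3e^{-n/25}$ of the factorisations of $K_n$ have a factor of degree at least three. Almost all factorisations contain at most $3n^{0.975}$ perfect matchings. Moreover $F_n\le e^nf_n$.*

*Proof:* The number of factorisations with multiset of degrees $\lambda$ is $F(\lambda)=\nu(\lambda)/\prod_jm_j!$, where $m_j$ is the multiplicity of $j$ in $\lambda$. If the largest degree is $h\ge3$, split it as in Proposition 3.3 to obtain $\lambda'$. This multiplies $\prod_jm_j!$ by at most $n^2$, so $F(\lambda)\le n^2e^{-n/25}F(\lambda')$. Since $\lambda$ is determined by $\lambda'$ and $h$, the first claim follows. For odd $n$ it implies the others.

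For even $n$ and odd $j$, let $u_j$ count the factorisations consisting of $j$ perfect matchings and otherwise of 2-factors. Then $u_1=f_n$. With $y=n^{0.975}$, Proposition 3.4 gives
$$u_{j+2}\le\frac{y^2}{(j+1)(j+2)}\,u_j,$$
so $u_j\le f_ny^j/j!$. Hence $\sum_ju_j\le e^yf_n$, and $\sum_{j>3y}u_j\le f_n\sum_{j>3y}(e/3)^j=o(f_n)$. ∎

### 3.3 Number of Standard Factorisations

**Proposition 3.6.** *For large $m$ we have $f_{m+1}\ge m^{m/3}f_m$.*

*Proof:* Put $q=\lfloor(m-1)/2\rfloor$. Let the vector $\mathbf s$ give degree 2 to the colours $1,\dots,q$ and degree $m-2q\in\{1,2\}$ to the colour $0$. A map $\phi$ from the vertices of $K_m$ to the colours defines a profile $\mathbf d_\alpha=\mathbf s-\mathbf e_{\phi(\alpha)}$. Let $\mu_i$ be the number of labellings with this profile when $\phi$ takes each of the values $1,\dots,i$ twice and is $0$ elsewhere. By symmetry $\mu_i$ does not depend on the choice of $\phi$, and $\mu_0=q!f_m$.

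We claim that $\mu_{i+1}\ge\mu_i/m$ for $i<q$. Put $c=i+1$ and choose two vertices $\beta,\beta'$ at which $\phi=0$. Every labelling counted by $\mu_i$ has at least $m-4$ edges of colour $c$ avoiding $\beta,\beta'$. So some edge $\alpha\alpha'$ avoiding them has colour $c$ in a proportion at least $(m-4)/\binom{m-2}2\ge1/m$ of these labellings. Recolour it $0$. The resulting profile satisfies
$$\mathbf d_\alpha-\mathbf d_\beta=(\mathbf e_0-\mathbf e_{\phi(\alpha)})+(\mathbf e_0-\mathbf e_c).$$
Lemma 3.1 applies with $b=0$, taking $t=0$ if $\phi(\alpha)=0$ and $t=1$ otherwise. It restores the original degrees at $\alpha$ and changes those at $\beta$ to $\mathbf s-\mathbf e_c$. Applying it also to $\alpha',\beta'$ proves the claim.

Now count the labellings of $K_{m+1}$ with constant profile $\mathbf s$. There are at least $m!/2^{q+1}$ ways to colour the edges at the last vertex, and each has $\mu_q$ completions. Thus
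$$(q+1)!\,f_{m+1}\ge m!\,2^{-q-1}m^{-q}\,q!\,f_m,$$
and $f_{m+1}\ge m^{(1/2-o(1))m}f_m$. ∎

The leading term in the next estimate is known (Glebov et al., 2017; Lee, 2026). We need an explicit error term.

**Proposition 3.7.** $\log f_n=N(\log n-2)+O(n\log^2n)$.

*Proof:* By Proposition 3.6 it suffices to treat $n=2r+1$. Put $Z=2^N\prod_{d=1}^r(d/e)^n$, so that $\log Z=N(\log n-2)+O(n\log n)$. Choose an Eulerian orientation of $K_n$ and remove $r$ cycle factors from it in turn. Forgetting order and orientation gives a standard factorisation, and every standard factorisation arises in this way. Lemma 2.1(2) thus gives $f_n\le Ze^{O(n\log^2n)}$.

At each stage, at least half of the available cycle factors have at most twice the average number of cycles. By Lemma 2.1, at least $2^{-r}n^{-n}Z$ sequences of choices therefore have $O(n\log^2n)$ cycles in total. On these sequences, forgetting order and orientation is at most $r!\,2^{O(n\log^2n)}$ to one. ∎

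## 4 Sizes of Model Classes

### 4.1 Models Represented by Regular Colourings

A regular colouring with one vertex class is the same thing as a factorisation in which at most one factor is declared to consist of non-edges. We show that all other regular colourings are negligible.

**Proposition 4.1.** *For every $k\ge1$, at most $e^{-kn/40}f_n$ regular colourings have exactly $k$ vertices outside a largest vertex class.*

*Proof:* The block inside a class of size $m$ has at most $mF_m$ admissible colourings, where $F_1=1$.

Suppose first that $k\le n^{1/4}$. At most $kn$ pairs are not inside the largest class, and each lies in a block with at most $k$ edge classes. By Theorem 3.5 and Proposition 3.6, the number of colourings is at most
$$n^{2k}\cdot ne^nf_{n-k}\cdot(k+1)^{kn}\le n^{(1/4-1/3+o(1))kn}f_n.$$

Now let $k>n^{1/4}$. Fix a vertex partition with class sizes $n_1\ge n_2\ge\cdots$, and put $x_i=n_i/n$. Define the *surplus* of a block as the logarithm of its number of admissible colourings, minus $\log n-2$ for each of its pairs. By Theorem 3.5 and Proposition 3.7, the block inside class $i$ has surplus at most $\binom{n_i}2\log x_i+O(n_i\log^2n)$.

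Consider the block between classes $i<j$. There are $2^{n_j}$ possible lists of degrees at a vertex of class $i$, with the non-edges listed first. Given the list, each vertex of class $i$ has at most $n_j!$ choices. The surplus is therefore at most
$$n_in_j\Big(\log x_j+1+\frac{\log(2en_j)}{n_j}\Big).$$
When $x_j\le1/3$, this is at most $-0.09\,n_in_j$.

At least $kn/2$ pairs join different classes. So if $x_2\le1/3$, the total surplus is at most $-0.045kn+O(n\log^2n)$.

If $x_2>1/3$, then $1/9<x_1x_2\le1/4$ and all further classes have $x_j<1/3$. Up to $o(n^2)$, the total surplus is at most $n^2$ times
$$\tfrac12x_1^2\log x_1+\tfrac12x_2^2\log x_2+x_1x_2(\log x_2+1)\le x_1x_2\big(1+\log(x_1x_2)\big)\le\frac{1-\log4}9<-0.04.$$
The first inequality uses $\log x_2\le\log x_1<0$ and $x_1^2+x_2^2\ge2x_1x_2$.

In both cases Proposition 3.7 bounds the number of colourings by $e^{-(0.04-o(1))kn}f_n$. There are at most $n^n=e^{o(kn)}$ vertex partitions. ∎

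**Theorem 4.2.**

1. $\log|R_V|=N(\log n-2)+O(n\log^2n)$.
2. *Almost every regular colouring has a single vertex class, and its edge classes and its set of non-edges are 2-factors, apart from at most $3n^{0.975}$ perfect matchings.*
3. *For odd $n$ we have $|R_V|=\big(\frac{n+1}2+O(e^{-n/40})\big)f_n$. A proportion $1-O(1/n)$ of the regular models have exactly $(n-1)/2$ parameters, and none of these contains another.*

*Proof:* By Proposition 4.1, only $O(e^{-n/40})f_n$ regular colourings have several vertex classes. A factorisation with $t$ factors accounts for $t+1$ colourings, one of which has a complete graph. We always have $t+1\le n$, and $t+1\ge n/2$ if all degrees are at most two. So the first two claims follow from Theorem 3.5 and Proposition 3.7.

For odd $n$, the non-standard factorisations account for $O(n^4e^{-n/25})f_n$ colourings. Each standard one accounts for $(n+1)/2$ colourings, and all but one of these have $(n-1)/2$ classes in total. A proper submodel always has fewer classes. ∎

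### 4.2 Models Represented by Edge Regular and Vertex Regular Colourings

**Theorem 4.3.** *We have $|B_V|\sim|P_V|\sim\mathrm{Bell}(N+1)$. Almost all edge regular colourings have one vertex class, and almost all vertex regular colourings have $n$.*

*Proof:* All $\omega(N)$ edge colourings are edge regular when $\mathcal V=\{V\}$, and all are vertex regular when $\mathcal V$ is atomic. It remains to bound the contribution of the other vertex partitions.

For $B_V$, let $k\ge1$ vertices lie outside a largest class. If that class has at least $n/3$ vertices, call it $U$. Otherwise let $U$ be a union of classes with $n/3\le|U|\le2n/3$. At least $kn/5$ pairs have exactly one end in $U$, and at least $kn/5$ do not. No edge class contains pairs of both kinds. If the rarer kind has $r$ pairs, the proportion of edge colourings that are admissible is at most
$$\frac{\omega(r)\omega(N-r)}{\omega(N)}=\prod_{i=1}^r\frac{\tau(i)}{\tau(N-r+i)}\le(2/3)^{\lfloor r/2\rfloor}.$$
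Indeed, by Lemma 2.1(4) all factors are at most one, and those with $i\le r/2\le N/4$ are at most $1/2+o(1)$. Finally $\sum_{k\ge1}n^{2k}(2/3)^{kn/10-1}\to0$.

For $P_V$, let $k\ge2$ vertices lie in non-singleton classes. Choose $t=\lceil k/10\rceil\le n/8$ disjoint pairs $\alpha_i,\beta_i$ of equally coloured vertices, and put $U=\{\alpha_1,\dots,\alpha_t\}$. Vertex regularity gives bijections $\phi_i:V\setminus\{\alpha_i\}\to V\setminus\{\beta_i\}$ such that $\alpha_i\gamma$ and $\beta_i\phi_i(\gamma)$ are both absent or equally coloured.

Fix these bijections, in at most $n^{tn}$ ways. There are at least $t(n-2t)$ pairs $\alpha_i\gamma$ with $\gamma,\phi_i(\gamma)\notin U$, and their colours or absence are determined by the pairs avoiding $U$. We have $3tn/4\le t(n-2t)\le N/2$, and $\tau(m)\ge n^{1.9}$ for $m\ge N/2$. So the number of admissible edge colourings is at most
$$n^{tn}\,\omega\big(N-t(n-2t)\big)\le n^{-0.4tn}\omega(N)\le n^{-kn/25}\omega(N).$$
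Finally $\sum_{k\ge2}n^{2k-kn/25}\to0$. ∎

### 4.3 Models Represented by Permutation-Generated Colourings

For a permutation group $\Gamma$ on $V$, let $\mathcal K_\Gamma$ be the colouring of $K_n$ by its orbits. The members of $\Pi_V$ arise from these colourings by deleting edge classes.

**Theorem 4.4.** *We have $|\Pi_V|\sim2^N$. Almost all permutation-generated models have no equality constraints.*

*Proof:* The trivial group contributes $2^N$ models. Suppose $\Gamma$ moves $k\ge2$ vertices. A moved vertex lies in at most one $\Gamma$-invariant pair, so at least $k(n-2)/2$ pairs lie in non-trivial orbits. Hence $\mathcal K_\Gamma$ has at most $N-k(n-2)/4$ edge classes.

A familiar argument shows that $O(\log n)$ elements of $\Gamma$ generate a group with the same orbits. Let $\Delta\le\Gamma$ have $j$ more orbits on vertices and pairs than $\Gamma$. At least $j$ of its orbits fill at most half of their $\Gamma$-orbit. Each of these fails to be invariant under a uniformly random $\sigma\in\Gamma$ with probability at least $1/2$. So for some $\sigma$ at least $j/2$ of them are merged with others, and $\langle\Delta,\sigma\rangle$ has at most $3j/4$ more orbits than $\Gamma$.

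There are therefore $n^{O(k\log n)}$ possibilities for $\mathcal K_\Gamma$, and $\sum_{k\ge2}n^{O(k\log n)}2^{-k(n-2)/4}\to0$. ∎

## 5 Model Selection

### 5.1 The Number of Tests

Let $L$ be one of our lattices, and let $\mathcal G^*=(\mathcal V^*,\mathcal E^*)$ be the smallest model in $L$ containing the true distribution. We grant the search error-free tests, so that $\mathcal H\in L$ is accepted exactly when $\mathcal G^*\preceq\mathcal H$. Let $T(L)$ be the least number of tests with which an adaptive strategy can identify every possible $\mathcal G^*$. Lower bounds on $T(L)$ apply in particular to every version of the Edwards–Havránek procedure on $L$.

The following is a form of the border bound of Mannila and Toivonen (1997).

**Lemma 5.1.** *If some $\mathcal G\in L$ has $c$ lower covers, then $T(L)\ge c$.*

*Proof:* Suppose $\mathcal G^*=\mathcal G$. To exclude a lower cover $\mathcal G'$, the strategy must test a model containing $\mathcal G'$ but not $\mathcal G$. No model serves for two lower covers, since their join is $\mathcal G$. ∎

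### 5.2 Models Represented by Edge Regular Colourings

**Proposition 5.2.** *Both $T(B_V)$ and $T(\mathcal C_V)$ lie between $\binom{N+1}2$ and $\binom{N+1}2+N$.*

*Proof:* The complete graph with one vertex class and atomic edge partition has $N+\binom N2=\binom{N+1}2$ lower covers, obtained by deleting an edge or merging two edges.

For the upper bound, test the $N$ models obtained from the saturated one by merging two vertex classes. This determines $\mathcal V^*$. Starting from the complete graph with vertex partition $\mathcal V^*$ and atomic edge partition, test each deletion of one edge and each merger of two edges that stays in the class. This determines $\mathcal E^*$. ∎

### 5.3 Models Represented by Permutation-Generated and Vertex Regular Colourings

**Theorem 5.3.** *Both $T(\Pi_V)$ and $T(P_V)$ equal $n^{(1+o(1))n}$.*

*Proof:* In $\Pi_V$, the $N$ uncoloured graphs with one missing edge determine the graph of $\mathcal G^*$. Testing $\mathcal K_{\langle\sigma\rangle}$ for all $n!$ permutations $\sigma$ determines the group preserving every class of $\mathcal G^*$. Its orbits are those classes, so $T(\Pi_V)\le N+n!$.

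For the lower bound, fix a prime $p$ and let $\sigma$ be a product of $k=\lfloor n/p\rfloor\ge2$ disjoint $p$-cycles. Identify each cycle with $\mathbb Z_p$ so that $\sigma$ adds one. A permutation preserving all classes of $\mathcal K_{\langle\sigma\rangle}$ acts on the cycles by maps $\pi_i$ satisfying $\pi_i(x)-\pi_j(y)=x-y$ for $i\ne j$. It is therefore a power of $\sigma$. As $p$ is prime, $\mathcal K_{\langle\sigma\rangle}$ is a coatom, and it determines $\langle\sigma\rangle$. Hence
$$T(\Pi_V)\ge\frac{n!}{(p-1)\,p^kk!\,(n-kp)!}=n^{(1-1/p+o(1))n},$$
and $p$ can be taken arbitrarily large.

In $P_V$, the $\binom{N+1}2$ deletions and mergers of edges, with atomic vertex partition, determine $\mathcal E^*$. At most $n^n$ candidates then remain.

For the lower bound, again fix a prime $p$. Put $d=\lceil2\log n/\log p\rceil\ge3$, $\ell=\lfloor n/p\rfloor-d$ and $m=p\ell$. Take a cycle on $Z=\mathbb Z_{pd}$, with residue classes $Z_1,\dots,Z_d$ modulo $d$. Add a set $X$ of $m$ vertices, and join each of them to one vertex of every $Z_j$, chosen uniformly and independently. Leave the remaining vertices isolated.

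Call a partition of $X$ into $p$-sets *good* if each vertex of $Z$ has exactly one neighbour in each part. A given partition is good with probability $(p!/p^p)^{\ell d}\ge e^{-md}$. Conditionally on this, two vertices of $X$ have the same neighbourhood with probability at most $p^{-d}\le n^{-2}$. So there is a graph $(V,E)$ in which the vertices of $X$ have distinct neighbourhoods and the number of good partitions is at least
$$\frac12e^{-md}\frac{m!}{\ell!\,(p!)^\ell}=n^{(1-1/p-2/\log p+o(1))n}.$$

A good partition, together with $Z_1,\dots,Z_d$ and the isolated singletons, is an equitable partition $\mathcal V$. Let $\mathcal V'$ be an equitable refinement. If $z,z'\in Z_j$ share a class of $\mathcal V'$, then so do $z+1$ and $z'+1$, their only neighbours in $Z_{j+1}$. So $\mathcal V'$ divides $Z$ into the cosets of a subgroup of order $1$ or $p$.

If the order is $1$, the distinct neighbourhoods force $\mathcal V'$ to be atomic. If it is $p$, each class inside $X$ must be adjacent to all $p$ vertices of $Z_1$, so has $p$ members, and $\mathcal V'=\mathcal V$. Thus each $(\mathcal V,\{E\})$ is a lower cover of the colouring with atomic vertex partition and the single edge class $E$. Apply Lemma 5.1 and take $p$ large. ∎

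### 5.4 Models Represented by Regular Colourings

Call a factorisation *rigid* if the only partitions equitable for all its factors are $\{V\}$ and the atomic partition. The next result is an analogue, for equitable partitions, of the asymmetry of almost all Steiner triple systems (Babai, 1980).

**Proposition 5.4.** *Almost all standard factorisations are rigid.*

*Proof:* Let $\mathcal V$ be some other partition equitable for all factors. Splitting the factors along its blocks gives a regular colouring $\mathcal H$ of $K_n$. If $\mathcal H$ has $t$ edge classes, it arises from at most $n^t$ factorisations.

Any two vertex classes are joined by edges of some factor, with degree 1 or 2 on each side. So if the smallest class has size $s$, all classes have size at most $2s$, and there are at most $n^n(2s)^N$ possibilities for $\mathcal H$. We distinguish four cases.

*(a) $s\ge n/100$.* Then $t=O(n)$, and at least $n/100$ vertices lie outside a largest class. By Proposition 4.1 there are at most $n^{O(n)}e^{-n^2/4000}f_n=o(f_n)$ such factorisations.

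*(b) $2\le s<n/100$.* An edge class between two vertex classes has at least $s$ edges, and at most $n$ edge classes lie inside vertex classes. So $t\le N/s+n$, and the number of factorisations is at most $n^{O(n)}(2sn^{1/s})^N\le n^{O(n)}(n/10)^N$. As $10>e^2$, the sum over $s$ is $o(f_n)$ by Proposition 3.7.

*(c) $s=1$, with at most $n/2$ singletons.* An edge forms a class of its own only if it joins two singletons or lies inside a class of size two. So $t\le0.7N$, and the count is at most $n^n2^Nn^{0.7N}=o(f_n)$.

*(d) $s=1$, with more than $n/2$ singletons.* There is a class $\{\alpha,\beta\}$. Say that $\gamma$ *agrees* if $\alpha\gamma$ and $\beta\gamma$ lie in the same factor. Every singleton agrees. Fix $\alpha,\beta$, and let $p_j$ be the probability that exactly $j$ vertices agree in a uniformly random labelling with the standard degrees. It suffices to show that $p_j=o(n^{-3})$ uniformly for $j>n/2$.

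A *pattern* is an assignment of colours to the edges at $\alpha$ and $\beta$ giving both the standard degrees. In a pattern with $j$ agreeing vertices, there are at least $j(j-2)$ ordered pairs $\gamma,\gamma'$ agreeing in different colours $c,c'$. Exchanging the colours of $\beta\gamma$ and $\beta\gamma'$ gives a pattern with $j-2$ agreeing vertices.

The old pattern leaves a profile on $K_n-\{\alpha,\beta\}$ with $\mathbf d_\gamma-\mathbf d_{\gamma'}=2(\mathbf e_{c'}-\mathbf e_c)$. By Lemma 3.1, the new pattern has at least as many completions. It arises in at most $2n$ ways, since after the exchange $\alpha\gamma'$ has the colour of $\beta\gamma$, which leaves at most two choices of $\gamma'$ for each $\gamma$. Hence
$$j(j-2)\,p_j\le2n\,p_{j-2}.$$
So $p_j\le(40/n)p_{j-2}$ for $j\ge n/4$, and $p_j\le(40/n)^{n/8-1}$ for $j>n/2$. ∎

We can now determine the cost of the search.

**Theorem 5.5.** *For odd $n$, the number of coatoms of $R_V$ and the number $T(R_V)$ are both*
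$$(1+o(1))f_n=(2+o(1))\,\frac{|R_V|}n.$$
*For even $n$, both are at least $n^{-2n}|R_V|=|R_V|^{1-O(1/n)}$.*

*Proof:* Regard a rigid standard factorisation as a colouring $\mathcal G$ with one vertex class, and let $\mathcal H\succeq\mathcal G$ be a coatom. The vertex partition of $\mathcal H$ is equitable for every factor of $\mathcal G$. It is not atomic, since edge regularity would then make $\mathcal H$ saturated. So it is $\{V\}$, and $\mathcal H$ is a factorisation refining $\mathcal G$. Note that a factorisation has at most $\omega(n-1)\le n^n$ submodels.

For even $n$, Proposition 5.4 thus gives at least $f_n/(2n^n)$ coatoms. Theorem 3.5 and Proposition 4.1 give $|R_V|\le2ne^nf_n$. The claim follows from Lemma 5.1 and Theorem 4.2(1).

For odd $n$ there are no perfect matchings, so $\mathcal H=\mathcal G$. There are therefore at least $(1-o(1))f_n$ coatoms, and Lemma 5.1 gives the lower bound on $T(R_V)$.

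Conversely, test all $f_n$ standard factorisations. If one is accepted, test its at most $n^n$ submodels. If none is, then by the proof of Theorem 4.2 only $o(f_n)$ candidates remain, and we test them all. In either case $\mathcal G^*$ is the smallest accepted model. So $T(R_V)\le(1+o(1))f_n$, which by Lemma 5.1 also bounds the number of coatoms. ∎

## 6 Discussion

The size of a model class says little about the cost of searching it. The regular and permutation-generated classes are vanishingly small parts of the edge regular class, yet they require super-exponentially many tests where the larger class requires about $n^4/8$. The cost is incurred at once. A backward Edwards–Havránek search from the saturated model begins by testing every coatom, whatever the data. For regular models with odd $n$, this first stage already covers a proportion $(2+o(1))/n$ of the class.

The lower bounds concern procedures that test only models of the class and use only the outcomes of those tests. This suggests searching in $B_V$ even when a regular or permutation-generated model is wanted, and passing to the supremum in the desired class afterwards. Our results also show that a uniform prior on any of the four classes is highly informative, since it concentrates on the models described in Table 1.

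For even $n$ our result is less sharp. A 2-factor with only even cycles splits into two perfect matchings, so the proportion of coatoms depends on how often such 2-factors occur. We have not determined this proportion beyond Theorem 5.5, and the exponent $0.975$ in Theorem 3.5 is unlikely to be optimal. A reverse form of inequality (1) would be a natural step towards both questions.
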